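\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,ruled]{algorithm2e}
\SetKwInput{KwInput}{Input}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\HHH}{\boldsymbol{\mathcal{H}}}
\newcommand{\inner}[2]{\langle #1\,|\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\res}{\operatorname{res}}
\newcommand{\topic}[1]{\medskip\noindent{\bf #1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The optimal rate of operator splitting with proximal-Newton steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how fast splitting methods with proximal-Newton steps can solve multi-term monotone inclusions whose smooth terms have Lipschitz derivatives. Suppose that the terms are processed separately in $N$ rounds, and that their Jacobians are assembled into one linear operator at the starting point and $J\le N$ more times. Then the optimal residual is of order $N^{-2+2^{-J}}(J+1)^{-1/2}$. Thus Newton steps on the separate terms cannot improve on the rate $1/N$ by themselves, but $\log\log N$ assemblies raise it to $1/N^2$, with no cocoercivity, strong monotonicity or gradient structure. We also show that, for each fixed $J\geq 3$, replacing the Newton steps by forward steps makes the optimal rate polynomially worse.
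\end{abstract}

\section{Introduction}\label{sec:int}

This paper is about the monotone inclusion
\begin{align}\label{eq:prob}
0\in T(z):=A(z)+\sum_{i=1}^n G_i^*D_i(G_iz),
\end{align}
in which $A$ is maximal monotone, the $G_i$ are bounded and linear, and the $D_i$ are monotone maps with $m$-Lipschitz derivatives (see Section~\ref{sec:alg} for the precise setting).

Marques Alves~\cite{alves} brought proximal-Newton steps into projective splitting. His algorithm, which also admits nonsmooth, Lipschitz and cocoercive parts in every term, treats each $D_i$ through the resolvent of its own linearization, and it converges weakly. This leaves open what the Newton steps gain. For a single operator the answer is now known: $N$ proximal-Newton steps give a residual of order $N^{-5/2}$~\cite{jy,zhangH,zhangX}, against $N^{-1}$ for forward steps~\cite{yr}. Applied to \eqref{eq:prob}, however, these methods form and factorize a new operator $\sum_iG_i^*D_i'(\cdot)G_i$ at every iteration, which is the expense that splitting is meant to avoid.

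\topic{Local rounds and assemblies.} We count two kinds of work. In a \emph{local round}, each $D_i$ is used on its own for one forward, backward or proximal-Newton step, which returns a vector. In an \emph{assembly}, the Jacobians $D_i'(u_i)$ are collected as linear operators, and they may then be combined and reused at will. When the $D_i$ act on small spaces, as in finite element or generalized linear models, an assembly stands for a large matrix factorization. In a distributed computation it stands for the transmission of matrices. An \emph{$(N,J)$-method} is given the Jacobians at its starting point $z^0$ and may use $N$ local rounds and $J$ further assemblies.

\topic{Main contributions of this work.} Let $G=(G_1,\dots,G_n)$ and let $R$ bound the distance from $z^0$ to a solution. For all $0\le J\le N$, we prove that the best bound on $\operatorname{dist}(0,T(z))$ that an $(N,J)$-method can guarantee is
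\begin{align}\label{eq:rate}
\frac{m\norm{G}^3R^2}{N^{\,2-2^{-J}}\sqrt{J+1}},
\end{align}
up to a power of $\log N$. The upper bound (Theorem~\ref{th:upper}) holds for all $n$, $G$ and $A$. The lower bound (Theorem~\ref{th:lower}) already holds for $n=2$, $G_1=G_2=I$ and $A=0$. Some values of \eqref{eq:rate} are
\[
\begin{array}{c|cccccc}
J&0&1&2&3&\log_2\log_2N&N\\\hline
\text{rate}&N^{-1}&N^{-3/2}&N^{-7/4}&N^{-15/8}&N^{-2}&N^{-5/2}
\end{array}
\]
The first column limits every deterministic method that keeps the terms fully apart, including that of~\cite{alves}. The last one is the rate of the best unsplit Newton methods. To our knowledge, all the rates in between are new.

The local steps cannot be replaced by forward steps. If they are, then for any fixed $J$ no method does better than $N^{-16/9}$ (Theorem~\ref{th:forward}), and $16/9<15/8$.

The acceleration comes from Lemma~\ref{lm:key}: near its base point, the Taylor remainder of a smooth monotone map obeys an inequality of cocoercive type. As a result, a Jacobian taken at a point of residual $\varepsilon$ locates the dual solution to within $O(\sqrt\varepsilon)$ in a suitable metric, even if the primal solution is still far away. A further $N$ splitting steps then reduce the residual to about $\sqrt\varepsilon/N$.

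Our results concern deterministic methods and dimension-free bounds. The operator $A$ is treated together with the assembled Jacobian, and we do not consider nonsmooth parts inside the separate terms. We have not optimized the logarithms, and we do not claim that $16/9$ is sharp.

\topic{Splitting and Newton-type algorithms.} Projective splitting for $n$ operators goes back to~\cite{es}; rates for its first-order versions are in~\cite{je,machado}. Accelerated splitting is classical when an operator or its inverse is strongly monotone (see, e.g.,~\cite{cp}), which is not assumed here. That Hessians of single terms need not help was shown for convex finite sums in~\cite{as17}.

The complexity of proximal-Newton methods for one operator was studied by Monteiro and Svaiter~\cite{ms} and settled in~\cite{jy,zhangH,zhangX}. Closest in aim to our work are the lazy Newton methods~\cite{dcj}, which combine an old Jacobian with forward steps. For convex--concave problems, the method of~\cite{clz} has a gap of order $N^{-1/2}J^{-1}$ after $N$ evaluations and $J$ Jacobians. For convex minimization the optimal trade-off was found in~\cite{lazy}. The distributed method of~\cite{obz} attains a gap of order $k^{-3/2}$ in $k$ iterations, each using up to as many global Jacobian--vector products as there are dimensions.

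We use several known tools. Our inner iteration is the Peaceman--Rachford method~\cite{lm} with a nonsymmetric kernel, in the spirit of~\cite{bc}. Its alternation of a local nonlinear stage and a global linear stage is that of Ladev\`eze's LATIN method~\cite{lad}. We combine it with Halpern anchoring~\cite{lieder} and recursive regularization~\cite{az}. The outer loop of Section~\ref{sec:outer} follows~\cite{jy,zhangX}. The lower bounds use a resisting oracle~\cite{ny}, a chain whose links alternate between two terms~\cite{as15}, and a grouping of links into blocks as in~\cite{lazy}. What is new in them is the construction of the blocks.

\topic{Organization of the paper.} Section~\ref{sec:pre} collects three lemmas. The main algorithm is stated in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:conv}. Section~\ref{sec:outer} extends the upper bound to large $J$, and Section~\ref{sec:low} proves the lower bounds.

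\topic{General notation.} All spaces are real Hilbert spaces, and we use standard facts on monotone operators from~\cite{book}. For a positive definite $P$ we put $\norm{b}_{P^{-1}}^2=\inner{b}{P^{-1}b}$. The linearization of $D$ at $u$ is $D_{(u)}(x)=D(u)+D'(u)(x-u)$. If $D'$ is $m$-Lipschitz, then
\begin{align}\label{eq:taylor}
\norm{D(x)-D_{(u)}(x)}\le \tfrac m2\norm{x-u}^2 .
\end{align}
The constants hidden in $O(\cdot)$ are absolute.

\section{Basic results}\label{sec:pre}

We first recall two facts on anchored iterations.

\begin{lemma}[\cite{lieder}]\label{lm:halpern}
Let $\Phi$ be a nonexpansive map of a Hilbert space with a fixed point $\bar b$, and let $\beta_{l+1}=\frac1{l+2}\beta_0+\frac{l+1}{l+2}\Phi(\beta_l)$. If $\norm{\beta_0-\bar b}\le\rho$, then for all $l\ge0$
\[
\norm{\beta_l-\Phi(\beta_l)}\le\frac{2\rho}{l+1},\qquad \norm{\beta_l-\bar b}\le\rho,\qquad \norm{\beta_{l+1}-\beta_l}\le\frac{4\rho}{l+2}.
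\]
\end{lemma}

The first inequality is Lieder's theorem. The second follows by induction, and the third follows from the other two.

\begin{lemma}[{cf. \cite[Proposition 3.1 and Lemma 4.1]{jy}}]\label{lm:ppm}
Let $\mathcal T$ be maximal monotone with a zero $x^*$, let $\norm{x^0-x^*}\le d_0$, and let $\sigma>0$. For $l\geq0$ put
\[
y_l=\frac{x^0+l\,p_{l-1}}{l+1},\qquad p_l=(I+\sigma^{-1}\mathcal T)^{-1}y_l,\qquad w_l=y_l-p_l,
\]
with $p_{-1}=w_{-1}=0$. Then $\norm{w_l}\le 2d_0/(l+1)$ and $\sum_{l\ge0}\norm{(l+1)w_l-lw_{l-1}}^2\le d_0^2$.
\end{lemma}
\begin{proof}
Take $x^0=0$ and set $V_l=(l+1)\inner{w_l}{p_l}+\frac12(l+1)^2\norm{w_l}^2$. We have $l(p_l-p_{l-1})=-p_l-(l+1)w_l$ and $(l+1)(p_l-p_{l-1})=-p_{l-1}-(l+1)w_l$. Since $\sigma w_l\in\mathcal T(p_l)$,
\[
0\le l(l+1)\inner{w_l-w_{l-1}}{p_l-p_{l-1}}=V_{l-1}-V_l-\tfrac12\norm{(l+1)w_l-lw_{l-1}}^2 .
\]
Also $\inner{w_l}{p_l}\ge\inner{w_l}{x^*}$, so $0=V_{-1}\ge V_l\ge\frac12\big((l+1)\norm{w_l}-d_0\big)^2-\frac12d_0^2$. Both claims follow.
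\end{proof}

Item (a) of the next lemma is the source of the acceleration. Neither item needs a bound on $\norm M$.

\begin{lemma}\label{lm:key}
Let $D:\HH\to\HH$ be monotone with an $m$-Lipschitz derivative. Let $M$ be bounded, linear and monotone, let $S=\frac12(M+M^*)$ and let $L>0$. For $u,x\in\HH$ put
\[
h=D(x)-D(u)+M^*(x-u),\qquad \Delta=\inner{D(x)-D(u)}{x-u}.
\]
\begin{itemize}
\item[\rm(a)] If $M=D'(u)$ and $m\norm{x-u}\le L$, then $\norm h^2_{(S+LI)^{-1}}\le4\Delta$.
\item[\rm(b)] If $\norm{D'(\cdot)-M}\le L$ on the segment $[u,x]$, then $\norm h^2_{(S+LI)^{-1}}\le8\Delta+10L\norm{x-u}^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $v=x-u$ and $E=D(x)-D(u)-Mv$, so that $h=E+2Sv$.

(a) For any $a\in\HH$, monotonicity and \eqref{eq:taylor} give
\[
0\le\inner{D(x)-D(u+a)}{v-a}\le\Delta-\inner ha+\inner{Sa}a+\tfrac m2\norm{v-a}\norm a^2 .
\]
Choose $a=\frac12(S+LI)^{-1}h$. Then $v-a=(S+LI)^{-1}(Lv-E/2)$. As $\norm E\le L\norm v/2$, we get $\norm{v-a}\le\frac54\norm v$, and so $\frac m2\norm{v-a}\le L$. Therefore
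\[
0\le\Delta-\inner ha+\inner{(S+LI)a}a=\Delta-\tfrac14\norm h^2_{(S+LI)^{-1}}.
\]

(b) Here $\norm E\le L\norm v$, so $\inner{Sv}v=\Delta-\inner Ev\le\Delta+L\norm v^2$. It remains to use $\norm h^2_{(S+LI)^{-1}}\le2\norm E^2/L+8\inner{Sv}v$.
\end{proof}

\section{The problem and the main algorithm}\label{sec:alg}

We study \eqref{eq:prob} under the following assumptions.
\begin{itemize}
\item[(A1)] Each $G_i:\HH_0\to\HH_i$ is bounded and linear, $\HH_n=\HH_0$ and $G_n=I$.
\item[(A2)] $A:\HH_0\tos\HH_0$ is maximal monotone.
\item[(A3)] Each $D_i:\HH_i\to\HH_i$ is monotone and differentiable, and $D_i'$ is $m$-Lipschitz, where $m>0$.
\item[(A4)] Some solution $z^*$ satisfies $\norm{z^0-z^*}\le R$, where $R>0$.
\end{itemize}

\begin{definition}\label{df:method}
A \emph{local operation} on $D_i$ takes $u,u',s\in\HH_i$ and $\alpha,\beta,\gamma\ge0$. It returns one of $D_i(u)$, $D_i'(u)s$, $D_i'(u)^*s$, or the solution $x$ of
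\begin{align}\label{eq:local}
x+\alpha D_i(x)+\beta D_i'(u)x+\gamma D_i'(u')^*x=s .
\end{align}
A \emph{local round} performs one local operation on each $D_i$, in parallel. An \emph{assembly} takes $u_1,\dots,u_n$ and returns the operators $D_1'(u_1),\dots,D_n'(u_n)$.

An \emph{$(N,J)$-method} is a deterministic algorithm that knows $A$, $G_i$, $m$, $R$, $z^0$ and the operators $D_i'(G_iz^0)$. It otherwise accesses the $D_i$ through at most $N$ local rounds and $J$ assemblies, chosen adaptively. It is a \emph{forward method} if all its local operations are evaluations $D_i(u)$.
\end{definition}

A resolvent of $D_i$ is one local operation, and a resolvent of $D_{i\,(u)}$, as used in~\cite{alves}, takes at most three.

We work in $\HHH=\HH_1\times\dots\times\HH_n$. Let $Gz=(G_1z,\dots,G_nz)$ and $D(x)=(D_1(x_1),\dots,D_n(x_n))$, so that $D$ is monotone and $D'$ is $m$-Lipschitz. Define a monotone operator $Q$ by
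\[
Q(Gz)=\{y\in\HHH\mid G^*y\in A(z)\},\qquad Q(x)=\emptyset\ \text{ if $x$ is not in the range of $G$}.
\]
If $M$ is bounded, linear and monotone and $\lambda>0$, then $G^*(M+\lambda I)G$ is strongly monotone by (A1), and
\begin{align}\label{eq:coupled}
(Q+M+\lambda I)^{-1}=G\big(A+G^*(M+\lambda I)G\big)^{-1}G^*
\end{align}
is defined everywhere. In particular, $Q$ is maximal monotone. If $v\in(Q+D)(Gz)$, then $G^*v\in T(z)$. It therefore suffices to make
\[
\res(x):=\operatorname{dist}\big(0,(Q+D)(x)\big)
\]
small, starting from $x^0=Gz^0$. This point lies within $d_0:=\norm GR$ of the zero $x^*=Gz^*$.

An evaluation of \eqref{eq:coupled} with an assembled Jacobian $M$ will be called a \emph{coupled solve}. For $A=0$ it is a linear system. Coupled solves are free in Definition~\ref{df:method}, but our upper bounds count them too: a \emph{step} is a local round or a coupled solve.

We state the algorithm for $m=d_0=1$. The general case reduces to this one if $D$, $Q$ and $x^0$ are replaced by $D(d_0\,\cdot)/(md_0^2)$, $Q(d_0\,\cdot)/(md_0^2)$ and $x^0/d_0$. Given $M$ and $\lambda$, we write
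\begin{align}\label{eq:notation}
K=M+\lambda I,\qquad P=\tfrac12(K+K^*),\qquad F(x)=D(x)+K^*x,\qquad |b|=\norm b_{P^{-1}}.
\end{align}

\begin{algorithm}[ht]
\caption{Splitting with proximal-Newton steps and $J$ assemblies}\label{alg:main}
\KwInput{$x^0\in\HHH$, an integer $J\ge0$ and $\eta\in(0,1]$; put $\varepsilon_a=32\,\eta^{2-2^{1-a}}$ for $a\geq 0$}
$M\gets D'(x^0)$ and $u\gets(Q+M+8I)^{-1}\big(Mx^0+8x^0-D(x^0)\big)$\label{ln:init}\\
\For{$a=0,\dots,J$}{
 \lIf{$a\ge1$}{assemble $M\gets D'(u)$}
 $s\gets$ the least integer $s\ge0$ with $2^s\sqrt{\varepsilon_a}\ge4$\\
 $k\gets\lceil3\cdot10^5(s+1)\sqrt{\varepsilon_a}/\varepsilon_{a+1}\rceil$ and $c_0\gets x^0$\\
 \For{$j=0,\dots,s$}{
  $r_j\gets2^{-j}$, \ $\lambda_j\gets2^j\sqrt{\varepsilon_a}$, \ $\nu_j\gets4\cdot10^4\lambda_j/k$, \ $Q_j\gets Q+\sum_{i=0}^j\nu_i(\cdot-c_i)$\\
  $(x,c_{j+1})\gets\texttt{Split}(Q_j,u,M,c_j,r_j,\lambda_j,k)$
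 }
 $u\gets c_{s+1}$\\
 $v\gets D(u)-D(x)-(M+\lambda_sI)(u-x)-\sum_{i=0}^s\nu_i(u-c_i)$\label{ln:v}
}
\Return $(u,v)$
\end{algorithm}

\begin{algorithm}[ht]
\caption{The procedure $\texttt{Split}(\widetilde Q,u,M,c,r,\lambda,k)$, in the notation \eqref{eq:notation}}\label{alg:split}
$b_0\gets D(u)+M^*u+\lambda c$ and $x\gets u$\\
\For{$l=0,\dots,k-1$}{
 \While{$g:=b_l-F(x)$ satisfies $|g|>50\,r\sqrt\lambda/k^2$}{
  $x\gets x+\min\{1,\lambda^{3/2}/|g|\}\,\big(D'(x)+K^*\big)^{-1}g$\label{ln:newton}
 }
 $x_l\gets x$ and $\hat x_l\gets(\widetilde Q+K)^{-1}\big(Kx_l-D(x_l)\big)$\label{ln:coupled}\\
 $b_{l+1}\gets\frac1{l+2}b_0+\frac{l+1}{l+2}\big(F(x_l)+2P(\hat x_l-x_l)\big)$
}
\Return $(x_{k-1},\hat x_{k-1})$
\end{algorithm}

Some comments on Algorithms~\ref{alg:main} and~\ref{alg:split} are in order.
\begin{itemize}
\item[(i)] The operators $D'(x)$, $K$ and $P$ are block diagonal. Line~\ref{ln:newton} of \texttt{Split} thus consists of $n$ independent damped proximal-Newton steps, with the proximal term $M_i^*+\lambda I$ in place of a multiple of the identity. It costs $O(1)$ local rounds.
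\item[(ii)] Line~\ref{ln:coupled} of \texttt{Split} is a coupled solve, because $Q_j-Q$ only changes the shift and the right-hand side in \eqref{eq:coupled}. Only logarithmically many shifts occur between two assemblies.
\item[(iii)] By that line, the vector in line~\ref{ln:v} of Algorithm~\ref{alg:main} satisfies $v\in(Q+D)(u)$, whether or not $\norm{x^0-x^*}\le d_0$. The output can therefore be checked.
\end{itemize}

\section{Convergence analysis of Algorithm~\ref{alg:main}}\label{sec:conv}

Here $Q$ may be any maximal monotone operator, and $m=d_0=1$ until Theorem~\ref{th:main}. Since $\inner{F(x)-F(x')}{x-x'}\ge\inner{P(x-x')}{x-x'}$, the map $F$ is a bijection of $\HHH$. We can thus define $\Phi:\HHH\to\HHH$ by
\[
\Phi(F(x))=F(x)+2P(\hat x-x),\qquad\text{where}\quad\hat x=(\widetilde Q+K)^{-1}(Kx-D(x)).
\]

\begin{lemma}\label{lm:energy}
Let $\widetilde Q$ be maximal monotone and $\nu$-strongly monotone, and let $\bar x$ be the zero of $\widetilde Q+D$. Then $F(\bar x)$ is a fixed point of $\Phi$, and for all $x,x'\in\HHH$
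\[
|\Phi(F(x))-\Phi(F(x'))|^2+4\nu\norm{\hat x-\hat x'}^2\le|F(x)-F(x')|^2 .
\]
\end{lemma}
\begin{proof}
For $x=\bar x$ we have $\hat x=\bar x$, which gives the first claim. Let $\delta$ denote the difference between the values of a quantity at $x$ and at $x'$. Put $w=D(x)-Kx=F(x)-2Px$ and $q=-w-K\hat x\in\widetilde Q(\hat x)$. Then $\Phi(F(x))=w+2P\hat x$. Expanding the squares gives
\[
|\delta w|^2=|\delta F|^2-4\inner{\delta D}{\delta x},\qquad|\delta w+2P\delta\hat x|^2=|\delta w|^2-4\inner{\delta q}{\delta\hat x}.
\]
Now use $\inner{\delta D}{\delta x}\ge0$ and $\inner{\delta q}{\delta\hat x}\ge\nu\norm{\delta\hat x}^2$.
\end{proof}

\begin{lemma}\label{lm:newton}
An execution of line~\ref{ln:newton} of \emph{\texttt{Split}} decreases $|g|$ by at least $\frac12\min\{|g|,\lambda^{3/2}\}$.
\end{lemma}
\begin{proof}
Let $d=F'(x)^{-1}g$ and $\theta=\min\{1,\lambda^{3/2}/|g|\}$. From $\inner{Pd}d\le\inner gd$ we get $\lambda\norm d^2\le\inner{Pd}{d}\le|g|^2$. Since $|\cdot|\le\lambda^{-1/2}\norm\cdot$, inequality \eqref{eq:taylor} yields
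\[
|b_l-F(x+\theta d)|\le(1-\theta)|g|+\frac{\theta^2|g|^2}{2\lambda^{3/2}}\le|g|-\frac{\theta|g|}2 .\qedhere
\]
\end{proof}

\begin{proposition}\label{pr:split}
Let $0<r\le1$, $0<\lambda\le8$, $k\ge\max\{100,1/(\lambda r)\}$ and $\norm{u-c}\le8$. Let $\widetilde Q$ and $\bar x$ be as in Lemma~\ref{lm:energy}, with $\nu=4\cdot10^4\lambda/k$, and suppose that
\begin{align}\label{eq:start}
|F(\bar x)-b_0|\le\rho:=50\,r\sqrt\lambda .
\end{align}
Then \emph{\texttt{Split}} takes $O(k\log k)$ steps, and its output $(x,\hat x)$ satisfies
\[
\norm{\hat x-\bar x}\le r/2,\qquad\norm{\hat x-x}\le100\,r/k .
\]
\end{proposition}
\begin{proof}
Let $(\beta_l)$ be the sequence of Lemma~\ref{lm:halpern} for $\Phi$ and the norm $|\cdot|$, with $\beta_0=b_0$ and $\bar b=F(\bar x)$. We have $|F(x_l)-b_l|\le\rho/k^2$ and $|b_{l+1}-\beta_{l+1}|\le|F(x_l)-\beta_l|$. By induction,
\begin{align}\label{eq:track}
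|b_l-\beta_l|\le\rho/k\quad\text{and}\quad|F(x_l)-\beta_l|\le\rho/k\qquad(0\le l<k).
\end{align}
Hence $b=F(x_{k-1})$ satisfies $|b-\bar b|\le2\rho$ and $|b-\Phi(b)|\le4\rho/k$. By Lemma~\ref{lm:energy},
\[
4\nu\norm{\hat x-\bar x}^2\le|b-\bar b|^2-|\Phi(b)-\bar b|^2\le2\,|b-\bar b|\,|b-\Phi(b)|\le16\rho^2/k=\nu r^2 .
\]
Moreover, $2\sqrt\lambda\norm{\hat x-x}\le|2P(\hat x-x)|=|\Phi(b)-b|\le4\rho/k$. This proves both estimates.

We now count the Newton steps. The loop for $l=0$ starts with $|g|=\lambda|c-u|\le8\sqrt\lambda$. By \eqref{eq:track} and Lemma~\ref{lm:halpern}, the loop for $l\ge1$ starts with $|g|=|b_l-F(x_{l-1})|\le6\rho/(l+1)$. By Lemma~\ref{lm:newton}, the total number of executions with $|g|\ge\lambda^{3/2}$ is at most
\[
\frac2{\lambda^{3/2}}\Big(8\sqrt\lambda+\sum_{l=1}^{k-1}\frac{6\rho}{l+1}\Big)=O\Big(\frac{\log k}\lambda\Big)=O(k\log k).
\]
Every other execution at least halves $|g|$. There are $O(\log k)$ of these for each $l$, because $\lambda^{3/2}/(\rho/k^2)=\lambda k^2/(50r)\le2k^3$.
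\end{proof}

The next proposition shows that a single Jacobian secures \eqref{eq:start} throughout a pass of the outer loop. Let $\mathcal B$ be the closed ball of radius $4$ about $x^0$.

\begin{proposition}\label{pr:pass}
Suppose that pass $a$ of Algorithm~\ref{alg:main} starts with $u\in\mathcal B$ and $\res(u)\le\varepsilon_a$. Then it ends with $u\in\mathcal B$ and $\norm v\le\varepsilon_{a+1}$, and it takes $O(\eta^{-1}\log^3(2/\eta))$ steps.
\end{proposition}
\begin{proof}
Write $\varepsilon=\varepsilon_a$ and $\varepsilon_+=\varepsilon_{a+1}$, so that $\varepsilon_+\le\varepsilon\le32$. The parameters satisfy
\[
\lambda_jr_j=\sqrt\varepsilon,\quad\lambda_j\le8,\quad\lambda_s\ge4,\quad k\ge\max\{100,\varepsilon^{-1/2}\},\quad3\sum_{i=0}^s\nu_ir_i\le\frac{\varepsilon_+}2 .
\]
Also $\norm{D'(\cdot)-M}\le8$ on $\mathcal B$. Let $\bar x_j$ be the zero of $Q_j+D$, and put $Q_{-1}=Q$ and $\bar x_{-1}=x^*$. We prove by induction that
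\begin{align}\label{eq:ind}
\norm{c_j-\bar x_{j-1}}\le r_j=2^{-j}\qquad(0\le j\le s+1).
\end{align}
This is true for $j=0$. Assume it up to some $j\le s$.

For $i\le j$ we have $\nu_i(c_i-\bar x_i)\in(Q_{i-1}+D)(\bar x_i)$. Hence $\inner{c_i-\bar x_i}{\bar x_i-\bar x_{i-1}}\ge0$, and so $\norm{c_i-\bar x_i}\le r_i$. It follows that $\norm{c_{i+1}-c_i}\le\frac32r_i$ for $i<j$, and therefore
\begin{align}\label{eq:near}
\norm{c_j-c_i}\le3(r_i-r_j),\qquad\norm{\bar x_j-c_i}\le3r_i\qquad(i\le j).
\end{align}
In particular $c_j,\bar x_j\in\mathcal B$ and $\res(\bar x_j)\le3\sum_i\nu_ir_i\le\varepsilon$. As $Q$ is monotone and $\res(u)\le\varepsilon$,
\[
\Delta:=\inner{D(\bar x_j)-D(u)}{\bar x_j-u}\le2\varepsilon\norm{\bar x_j-u}\le16\varepsilon .
\]
Let $h=D(\bar x_j)-D(u)+M^*(\bar x_j-u)$, and apply Lemma~\ref{lm:key} with $L=8$. If $a\ge1$, item (a) gives $\norm h^2_{(S+8I)^{-1}}\le64\varepsilon$. If $a=0$, then $\varepsilon=32$, and item (b) gives the bound $128\varepsilon+5120=288\varepsilon$. For $\lambda=\lambda_j$ we have $P=S+\lambda_jI\succeq\frac{\lambda_j}8(S+8I)$, so in both cases
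\[
|h|^2\le\frac{8\cdot288\,\varepsilon}{\lambda_j}=48^2\lambda_jr_j^2 .
\]
Since $F(\bar x_j)-b_0=h+\lambda_j(\bar x_j-c_j)$, we obtain $|F(\bar x_j)-b_0|\le49\,r_j\sqrt{\lambda_j}$. Proposition~\ref{pr:split} now applies and gives \eqref{eq:ind} for $j+1$.

Consider the last output $(x,c_{s+1})$. As in \eqref{eq:near}, $\norm{c_{s+1}-c_i}\le3r_i$ for $i\leq s$. Also $\norm{c_{s+1}-x}\le100r_s/k\le1$. Both points therefore lie in $\mathcal B$, and
\[
\norm v\le(8+\lambda_s)\frac{100\,r_s}k+\frac{\varepsilon_+}2\le\frac{400\sqrt\varepsilon}k+\frac{\varepsilon_+}2\le\varepsilon_+ .
\]
The pass takes $O((s+1)k\log k)$ steps. To conclude, note that $\sqrt\varepsilon/\varepsilon_+=1/(\sqrt{32}\,\eta)$ and $s+1=O(\log(2/\eta))$.
\end{proof}

\begin{theorem}[Convergence rate of Algorithm~\ref{alg:main}]\label{th:main}
Suppose that $Q+D$ has a zero within distance $d_0$ of $x^0$. Using $D'(x^0)$, $J$ further assemblies and $O\big((J+1)\eta^{-1}\log^3(2/\eta)\big)$ steps, Algorithm~\ref{alg:main} finds $u$ and $v\in(Q+D)(u)$ with
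\[
\norm v\le32\,md_0^2\,\eta^{2-2^{-J}} .
\]
For $J=\lceil\log_2\log_2(2/\eta)\rceil$ this gives $\norm v\le64\,md_0^2\eta^2$ in $O(\eta^{-1}\log^4(2/\eta))$ steps.
\end{theorem}
\begin{proof}
Let $m=d_0=1$. The point $u$ of line~\ref{ln:init} is the zero of the $8$-strongly monotone operator $Q+D_{(x^0)}+8(\cdot-x^0)$. At $x^*$ this operator has a value of norm at most $\frac12+8$. Hence $\norm{u-x^*}\le\frac{17}{16}$ and $\norm{u-x^0}\le3$, and \eqref{eq:taylor} gives $\res(u)\le\frac92+24\le\varepsilon_0$. Now apply Proposition~\ref{pr:pass} for $a=0,\dots,J$. For the stated choice of $J$ we have $\eta^{-2^{-J}}\le2$.
\end{proof}

\section{Anchored proximal procedure}\label{sec:outer}

\topic{Motivation.} The bound of Theorem~\ref{th:main} stops improving once $J$ exceeds $\log\log N$. To use more assemblies, we apply Algorithm~\ref{alg:main} to the proximal subproblems of Lemma~\ref{lm:ppm}. Their solutions can be predicted well on average, but we do not know the individual prediction errors. The following lemma deals with this by doubling, as in~\cite{zhangX}.

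\begin{lemma}\label{lm:strong}
Let $\widetilde Q=Q+\sigma(\cdot-y)$ with $\sigma>0$, and let $\bar x$ be the zero of $\widetilde Q+D$. Given $\tilde x\in\HHH$ and $0<\tau\le\sigma/m$, put $\bar r=\max\{\norm{\tilde x-\bar x},\sigma/m\}$ and $\ell=\log_2(2\bar r/\tau)$. Without knowing $\bar r$, one can find $p$ and $v\in(\widetilde Q+D)(p)$ with $\norm v\le\sigma\tau$, using $O(\ell^3)$ assemblies and $O(\ell^6\sqrt{m\bar r/\sigma})$ steps.
\end{lemma}
\begin{proof}
Suppose first that some $r\ge\bar r$ is known, and let $\eta^2=\sigma/(128mr)$. Start from a point within distance $r'\le r$ of $\bar x$ and assemble there. The last part of Theorem~\ref{th:main} gives a residual of at most $\sigma r'/2$, and hence a point within $r'/2$ of $\bar x$. Doing this for $r'=r,r/2,r/4,\dots$ reaches the goal after $1+\lceil\log_2(r/\tau)\rceil$ calls.

In general, try $r=2^i\sigma/m$ for $i=0,1,\dots$, always starting from $\tilde x$. Abandon a trial if a call exceeds the step bound of Theorem~\ref{th:main}, and stop when a trial ends with $\norm v\le\sigma\tau$. This happens for some $r\le2\bar r$. There are $O(\ell^2)$ calls in all, each with $O(\ell)$ assemblies and $O(\ell^4\sqrt{m\bar r/\sigma})$ steps.
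\end{proof}

\begin{proposition}\label{pr:many}
For integers $1\le\bar J\le\bar N$, one can find $p$ with $\res(p)\le4md_0^2\bar N^{-2}\bar J^{-1/2}$ using $O(\bar J\log^3(2\bar N))$ assemblies and $O(\bar N\log^6(2\bar N))$ steps.
\end{proposition}
\begin{proof}
Let $\sigma=md_0\bar J^{1/2}\bar N^{-2}$ and $\tau=\sigma/(m\bar J^2)\le d_0/\bar J^2$. Let $y_l,p_l,w_l$ be as in Lemma~\ref{lm:ppm} for $\mathcal T=Q+D$. We compute approximations $\tilde y_l,\tilde p_l,\tilde w_l$ for $0\le l<\bar J$ by the same recursion, except that $\tilde p_l$ is obtained from Lemma~\ref{lm:strong} with
\[
y=\tilde y_l,\qquad\tilde x=\tilde y_l-\tfrac l{l+1}\tilde w_{l-1}.
\]
Then $\tilde p_l$ is within $\tau$ of the exact resolvent at $\tilde y_l$. Resolvents are nonexpansive, so
\[
\norm{\tilde y_l-y_l}\le l\tau,\qquad\norm{\tilde p_l-p_l}\le(l+1)\tau,\qquad\norm{\tilde w_l-w_l}\le(2l+1)\tau .
\]
For $l=\bar J-1$ we get
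\[
\res(\tilde p_l)\le\sigma(\tau+\norm{\tilde w_l})\le\sigma(2\bar J\tau+2d_0/\bar J)\le4\sigma d_0/\bar J,
\]
which is the required bound.

Let $\delta_l=\norm{w_l-\frac l{l+1}w_{l-1}}$. In subproblem $l$ we have $\norm{\tilde x-\bar x}\le\delta_l+4\bar J\tau$, so $\bar r\le\delta_l+4\sigma/m$ and $\ell=O(\log(2\bar N))$. By H\"older's inequality and Lemma~\ref{lm:ppm},
\[
\sum_{l<\bar J}\sqrt{\delta_l}\le\Big(\sum_{l<\bar J}(l+1)^2\delta_l^2\Big)^{1/4}\Big(\sum_{l<\bar J}(l+1)^{-2/3}\Big)^{3/4}\le3\,d_0^{1/2}\bar J^{1/4}=3\bar N\sqrt{\sigma/m}.
\]
The numbers $\sqrt{m\bar r/\sigma}$ thus add up to at most $3\bar N+2\bar J\le5\bar N$, and Lemma~\ref{lm:strong} gives the counts.
\end{proof}

\begin{theorem}[Upper bound]\label{th:upper}
There is an absolute constant $C$ with the following property. For all $N\ge2$ and $0\le J\le N$, some $(N,J)$-method, making at most $N$ coupled solves, returns under \emph{(A1)--(A4)} a point $z$ with
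\[
\operatorname{dist}(0,T(z))\le C\,(\log 2N)^C\,\frac{m\norm G^3R^2}{N^{\,2-2^{-J}}\sqrt{J+1}} .
\]
\end{theorem}
\begin{proof}
Let $\Lambda=C_0\log^6(2N)$, with $C_0$ a large absolute constant. If $N<2\Lambda^2$, then $N$ is bounded by an absolute constant, and the point of line~\ref{ln:init} of Algorithm~\ref{alg:main} suffices. Let $N\ge2\Lambda^2$. If $J<\Lambda$, use Theorem~\ref{th:main} with $\eta=2\Lambda^2/N$; the factor $\sqrt{J+1}$ is then absorbed by the logarithms. If $J\ge\Lambda$, use Proposition~\ref{pr:many} with $\bar J=\lfloor J/\Lambda\rfloor$ and $\bar N=\lfloor N/\Lambda\rfloor$. In each case the output has the form $Gz$. Finally, $\operatorname{dist}(0,T(z))\le\norm G\res(Gz)$ and $d_0=\norm GR$.
\end{proof}

\section{Lower bounds}\label{sec:low}

In this section $n=2$, $\HH_0=\HH_1=\HH_2=\ell^2$, $G_1=G_2=I$, $A=0$ and $z^0=0$.

\topic{Motivation.} The hard instances are chains of $B$ blocks, each of $q$ links. A block has zero Jacobian until its first coordinate is found. An assembly therefore reveals at most one block, and a local round at most one link. The residual is governed by a force $\pi$ that the chain transmits to its last coordinate, so we want to make $\pi$ large.

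Let $e_0,\dots,e_{Bq}$ be the standard basis of $\R^{Bq+1}$, and let $V_l=\operatorname{span}\{e_0,\dots,e_l\}$. We consider monotone maps $D_1^\circ,D_2^\circ$ on this space whose derivatives are $m_0$-Lipschitz and vanish at $0$, and the following conditions.
\begin{itemize}
\item[(C1)] There is $x^\circ$ with $x^\circ_{Bq}=1$, $\norm{x^\circ}^2\le4B$ and $(D_1^\circ+D_2^\circ)(x^\circ)=fe_0-\pi e_{Bq}$, where $f\in\R$ and $0<\pi\le m_0$.
\item[(C2)] If $l<Bq$ and $x\in V_l$, then $D_i^\circ(x)\in V_{l+1}$, and the rows and columns of $(D_i^\circ)'(x)$ with index above $l+q$ vanish.
\item[(C3)] For each $i$ and $l<Bq$ there is $l'\in\{l,l+1\}$ such that $V_{l'}$ is invariant under $D_i^\circ$, and also under $(D_i^\circ)'(x)$ and its adjoint for all $x\in V_{l'}$.
\end{itemize}

\begin{lemma}\label{lm:resist}
Assume \emph{(C1)--(C3)} and $N+Jq<Bq$. For all $m,R>0$ and every $(N,J)$-method there is an instance satisfying \emph{(A1)--(A4)} on which the output $z$ has
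\[
\norm{T(z)}\ge\frac{\pi\,mR^2}{24\,m_0B^{3/2}} .
\]
For forward methods, \emph{(C3)} is not needed.
\end{lemma}
\begin{proof}
Let $\mu=\pi/(4B)$. For a linear isometry $U:\R^{Bq+1}\to\ell^2$, write $x=U^*z$ and define
\[
D_1(z)=U\big(D_1^\circ(x)-fe_0+\pi|x_{Bq}|x_{Bq}\,e_{Bq}\big)+\mu z,\qquad D_2(z)=UD_2^\circ(x).
\]
These maps are monotone with $3m_0$-Lipschitz derivatives. The monotone map $T-\mu I$ vanishes at $z^\circ=Ux^\circ$. Hence the zero $z^*$ of $T$ satisfies $\inner{z^*}{z^*-z^\circ}\le0$, and so $\norm{z^*}\le2\sqrt B$. If $x_{Bq}=0$, the term $\pi|x_{Bq}|x_{Bq}e_{Bq}$ contributes $\pi$ to the monotonicity inequality between $z$ and $z^\circ$. Thus
\[
\inner{T(z)}{z-z^\circ}\ge\pi+\mu\inner z{z-z^\circ}\ge\frac\pi2+\frac\mu2\norm{z-z^\circ}^2\ge\sqrt{\pi\mu}\,\norm{z-z^\circ},
\]
and $\norm{T(z)}\ge\pi/(2\sqrt B)$. This is the asserted bound for $m=3m_0$ and $R=2\sqrt B$. The general case follows on replacing $D_i$ by $\frac{m}{3m_0}\varrho^2D_i(\cdot/\varrho)$, with $\varrho=R/(2\sqrt B)$.

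It remains to choose $U$ so that the output has $x_{Bq}=0$. The initial Jacobians $\mu I$ and $0$ do not depend on $U$. Fix $Ue_0$ arbitrarily. We fix the other columns in order while the method runs, each orthogonal to the earlier ones and to all vectors submitted so far. Suppose that columns $0,\dots,l$ are fixed when a query is made. Then its inputs will satisfy $U^*z\in V_l$, however we continue. By (C2), an assembly can be answered after fixing $q$ more columns, and an evaluation after fixing one more.

One more column also suffices for the other local operations on $D_i$. Take $l'$ from (C3), and let $E=\{z\mid U^*z\in V_{l'}\}$. This subspace contains the inputs and is invariant under all the operators in \eqref{eq:local}. That equation is strongly monotone, so its unique solution lies in $E$. On $E$, these operators do not change if $U$ is replaced by $U\Pi$, where $\Pi$ is the orthogonal projection onto $V_{l'}$. The answer is therefore determined by columns $0,\dots,l'$.

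When the method stops, $l\le N+Jq<Bq$. We choose the remaining columns orthogonal to the output as well.
\end{proof}

Our blocks will at first be monotone only on a cone. The next lemma extends monotonicity to the whole space without changing them on a smaller cone.

\begin{lemma}\label{lm:cone}
For $x=(t,y)\in\R\times\R^d$, let $\Psi(x)$ be the gradient of $\frac13(\norm x-2t)_+^3$. Then $\Psi$ is monotone, $\Psi'$ is $O(1)$-Lipschitz, $\Psi'(0)=0$, and $\Psi(x)=0$ when $\norm x\le2t$. When $\norm x\ge3t$, we have $\inner{\Psi'(x)h}h\ge\norm x\norm h^2/414$ for all $h$.
\end{lemma}
\begin{proof}
Put $p=(\norm x-2t)_+$, $\bar x=x/\norm x$ and $g=\bar x-(2,0)$. Then $\Psi(x)=p^2g$ and
\[
\Psi'(x)=2p\,gg^\top+\frac{p^2}{\norm x}(I-\bar x\bar x^\top)\succeq0 .
\]
This expression is positively homogeneous of degree one. On the unit sphere it is bounded and Lipschitz with absolute constants, so it is $O(1)$-Lipschitz everywhere.

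Now let $\norm x=1\ge3t$, so that $p\ge1/3$. Write $h=\alpha x+h_\perp$ with $h_\perp\perp x$, and let $\zeta=\inner gh$. Since $\inner gx=p$, we have $|\alpha|\le3(|\zeta|+2\norm{h_\perp})$, and hence $\norm h^2\le46(\zeta^2+\norm{h_\perp}^2)$. On the other hand, $\inner{\Psi'(x)h}h\ge(\zeta^2+\norm{h_\perp}^2)/9$.
\end{proof}

The following block switches on a skew coupling of strength $\kappa$ at the price of a force of order $\kappa^2$. This square corresponds to the square root in Section~\ref{sec:conv}.

\begin{lemma}\label{lm:gate}
There is an absolute constant $C$ such that, for all $\kappa\in[0,1]$, the map
\[
\Gamma_\kappa(t,\sigma,\delta)=\Big(4\kappa^2t^2-\tfrac12\norm\delta^2-\kappa\inner\sigma\delta,\ \ \kappa t\delta,\ \ t(\delta-\kappa\sigma)\Big)+C\,\Psi(t,\sigma,\delta)
\]
is monotone on $\R\times\R^d\times\R^d$. Its derivative is $O(1)$-Lipschitz and vanishes at $0$.
\end{lemma}
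\begin{proof}
The first summand is a homogeneous quadratic map with $O(1)$-Lipschitz derivative. In the direction $(\tau,h_\sigma,h_\delta)$, the quadratic form of this derivative at $x=(t,\sigma,\delta)$ is
\[
8\kappa^2t\tau^2-2\kappa\tau\inner\sigma{h_\delta}+t\norm{h_\delta}^2 .
\]
If $\norm x\le3t$, then $\norm\sigma^2\le8t^2$ and the form is nonnegative. Elsewhere, the derivative has norm $O(\norm x)$ and is dominated by $C\Psi'(x)$.
\end{proof}

\begin{theorem}[Lower bound]\label{th:lower}
There is an absolute constant $c>0$ with the following property. For all $m,R>0$, $N\ge2$ and $0\le J\le N$, and for every $(N,J)$-method, there is an instance satisfying \emph{(A1)--(A4)} on which the output $z$ has
\[
\norm{T(z)}\ge\frac{c\,mR^2}{N^2\sqrt{J+1}}\max\Big\{1,\frac{N^{2^{-J}}}{J+1}\Big\}\ge\frac c{2+\log_2\log_2N}\cdot\frac{mR^2}{N^{\,2-2^{-J}}\sqrt{J+1}} .
\]
\end{theorem}
\begin{proof}
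Let $q$ be even. For $x\in\R^{Bq+1}$, put $\xi_l=x_l/\sqrt q$ if $q$ divides $l$, and $\xi_l=x_l$ otherwise. For $1\le l\le Bq$, \emph{link} $l$ is the pair
\[
\sigma_l=\tfrac12(\xi_l+\xi_{l-1}),\qquad\delta_l=\tfrac12(\xi_l-\xi_{l-1}).
\]
For $i\in\{1,2\}$ and $0\le j<B$, let $W_{ij}x=\big(x_{jq},(\sigma_l),(\delta_l)\big)$, where $l$ ranges over $jq<l\le(j+1)q$ with $l\equiv i\pmod2$. Define positive numbers $a_j$ by
\begin{align}\label{eq:rec}
a_0=16q,\qquad a_{j}+a_{j}^2=a_{j-1},
\end{align}
and put
\[
\kappa_j=\frac{a_j}{16q}\in(0,1],\qquad D_i^\circ(x)=\sum_{j=0}^{B-1}W_{ij}^*\,\Gamma_{\kappa_j}(W_{ij}x).
\]
Since $\sum_j\norm{W_{ij}x}^2\le2\norm x^2$, Lemma~\ref{lm:gate} shows that these maps are monotone with $m_0$-Lipschitz derivatives, for an absolute $m_0\ge1$. The derivatives vanish at $0$.

\emph{Condition} (C1). Define $x^\circ$ by $\xi_l=1/\sqrt q$ for all $l$. Then $x^\circ_{jq}=1$ and $\norm{x^\circ}^2\le2B+1$. Also $W_{ij}x^\circ=(1,\sigma,0)$ with $\norm\sigma^2=\frac12$. At this point $\Psi$ vanishes, and $\Gamma_{\kappa_j}$ equals $(4\kappa_j^2,0,-\kappa_j\sigma)$. The differences $\delta_l$ telescope within each block, so
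\[
(D_1^\circ+D_2^\circ)(x^\circ)=\sum_{j=0}^{B-1}\Big[8\kappa_j^2e_{jq}+\frac{\kappa_j}{2q}\big(e_{jq}-e_{(j+1)q}\big)\Big].
\]
By \eqref{eq:rec}, the coefficient of $e_{jq}$ vanishes for $0<j<B$. Thus (C1) holds with $\pi=a_{B-1}/(32q^2)\le1$.

\emph{Conditions} (C2) \emph{and} (C3). If $x\in V_l$ and $jq>l$, then $W_{ij}x=0$, so block $j$ contributes neither to the value nor to the derivative at $x$. The other blocks involve only indices up to $l+q$. This proves the second part of (C2).

Take $l'\in\{l,l+1\}$ with $l'\equiv i\pmod2$. Each link of $D_i^\circ$ involves either only indices $\le l'$ or only indices $>l'$. In a block with $jq\le l'$, let $\mathcal R$ be the reflection that changes the sign of the links of the second kind. Then $W_{ij}$ maps $V_{l'}$ and $V_{l'}^\perp$ into the $+1$ and $-1$ eigenspaces of $\mathcal R$, respectively. Moreover, $\Gamma_{\kappa_j}$ commutes with $\mathcal R$. At a point fixed by $\mathcal R$, its value is therefore fixed by $\mathcal R$, and its derivative commutes with $\mathcal R$, as does the adjoint. This proves (C3), and with it the first part of (C2).

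\emph{Choice of $B$ and $q$.} By Lemma~\ref{lm:resist}, if $N+Jq<Bq$, then the residual is at least an absolute constant times
\begin{align}\label{eq:lb}
mR^2\,a_{B-1}\,q^{-2}B^{-3/2}.
\end{align}
From \eqref{eq:rec} we get $1/a_j\le1/a_{j-1}+1$ and $(1+a_j)^2\ge1+a_{j-1}$. Hence $a_j\ge1/(j+1)$ and $a_j\ge q^{2^{-j}}-1$.

First take $B=2(J+1)$ and $q=2\lceil N/(J+1)\rceil\le6N/(J+1)$. Then \eqref{eq:lb} is at least a constant times $mR^2N^{-2}(J+1)^{-1/2}$. Next take $B=J+1$ and $q=2N$. Then it is at least a constant times $mR^2N^{-2}(N^{2^{-J}}-1)(J+1)^{-3/2}$. The better of the two choices gives the first inequality of the theorem. The second holds because $N^{2^{-J}}\le2$ when $J\ge\log_2\log_2N$.
\end{proof}

Theorems~\ref{th:upper} and~\ref{th:lower} establish \eqref{eq:rate}. For forward methods we may drop (C3), and this allows a chain that transmits more force. Its linear part comes from the next lemma. The proof is a Bernstein--Walsh argument for the symbol of the shifted Gr\"unwald difference~\cite{mt}.

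\begin{lemma}\label{lm:hess}
Let $q\ge2$ and $\mu=q^{-4/3}/(1-1/q)$. There is a monotone linear map $Z$ on $\R^{q+1}$ such that $\norm Z\le3$, $ZV_l\subset V_{l+1}$ for $l<q$, and
\[
\inner{Zh}y^2\le4\inner{Zh}h\inner{Zy}y\quad\forall h,y,\qquad\inner{e_q}{\mu(Z+\mu I)^{-1}e_0}\ge\tfrac1{13}.
\]
\end{lemma}
\begin{proof}
Let $\phi(w)=-(1-w)^{4/3}/w$ and $w_0=1-1/q$, so that $\phi(w_0)=-\mu$. On the unit circle, $|\phi|\le3$ and $\phi$ takes values within $60^\circ$ of the positive real axis; that is, $|\phi|\le2\operatorname{Re}\phi$. In particular, $w(\phi(w)+\mu)$ has winding number one. Hence $g=\mu/(\phi+\mu)$ has exactly one pole in the disc, a simple pole at $w_0$.

Let $\omega$ be the harmonic measure of the circle seen from $w_0$. If $p$ is a polynomial of degree less than $q$, then $w^{q-1}(g-p\circ\phi)(w)\,(w-w_0)/(1-w_0w)$ is holomorphic in the disc and continuous up to the boundary. Poisson's formula at $w_0$ gives
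\[
\norm{g-p\circ\phi}_{L^2(\omega)}\ge\frac{w_0^{q-1}\mu}{|\phi'(w_0)|(1-w_0^2)}\ge\frac1{13},
\]
because $w_0^{q-1}\ge1/e$, $|\phi'(w_0)|\le\frac73q\mu$ and $1-w_0^2\le2/q$.

Regard $L^2(\omega)$ as a real Hilbert space. Let $e_0,\dots,e_q$ be the Gram--Schmidt orthonormalization of $1,\phi,\dots,\phi^{q-1},g$, and let $Z$ be the compression to their span of multiplication by $\phi$. Then $\mu(Z+\mu I)^{-1}e_0=g$, and the last claim follows from the distance bound. The other claims follow from the construction and the bounds on $\phi$.
\end{proof}

\begin{theorem}[Forward steps are slower]\label{th:forward}
There is an absolute constant $c>0$ such that, for all $m,R>0$, $N\ge1$ and $J\geq0$, every forward $(N,J)$-method has
\[
\norm{T(z)}\ge c^{J+1}mR^2N^{-16/9}
\]
on some instance satisfying \emph{(A1)--(A4)}.
\end{theorem}
\begin{proof}
Let $q=2N$ and $B=J+1$, and take $Z$ and $\mu<1$ from Lemma~\ref{lm:hess}.

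\emph{A monotone block.} For $x=(t,y)\in\R\times\R^{q+1}$ with $t>0$, put
\[
\Gamma^0(x)=\Big(-\frac{\inner{Zy}y}{2\sqrt t},\ \sqrt t\,Zy\Big).
\]
By Lemma~\ref{lm:hess}, the quadratic form of its derivative in the direction $(\tau,h)$ satisfies
\[
\frac{\tau^2\inner{Zy}y}{4t^{3/2}}-\frac{\tau\inner{Zh}y}{2\sqrt t}+\sqrt t\,\inner{Zh}h\ge0 .
\]
Fix a smooth function $\chi$ that equals $0$ on $(-\infty,3/4]$ and $1$ on $[1,\infty)$. For $\theta\in(0,1]$ define
\[
\Gamma(x)=\sqrt\theta\,\chi\Big(\frac t\theta\Big)\chi\Big(\frac{3t}{\norm x}\Big)\Gamma^0(x)+C\,\Psi(x)+C\,\frac{\theta^2\norm x\,x}{\theta^2+\norm x^2},
\]
where the first term is $0$ for $t\le0$. That term is supported in $\{t\ge3\theta/4,\ \norm x\le4t\}$, where its second derivative is $O(\sqrt{\theta/\norm x})=O(1)$. Its first derivative is thus $O(\norm x)$, and it is monotone where $\norm x<3t$ and $t>\theta$. At all other points, either $\norm x\ge3t$ or $\norm x\le3\theta$.

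The last term is monotone with $O(C)$-Lipschitz derivative. For $r=\norm x$, the eigenvalues of that derivative are $C\theta^2r/(\theta^2+r^2)$ and $2C\theta^4r/(\theta^2+r^2)^2$. Both are at least $Cr/50$ when $r\le3\theta$. Together with Lemma~\ref{lm:cone}, this shows that $\Gamma$ is monotone for a large absolute $C\geq3$. Its derivative is $O(1)$-Lipschitz, and both $\Gamma$ and $\Gamma'$ vanish at $0$.

\emph{The force through one block.} Let $y^\circ=\mu(Z+\mu I)^{-1}(e_0-e_q/26)$. Then $\norm{y^\circ}\le27/26$ and $y_q^\circ\ge1/26$, and $r:=\norm{(1,y^\circ)}$ lies in $[1,2]$. By continuity we can choose $\theta\in(0,1]$ with $C\theta^{3/2}r/(\theta^2+r^2)=\mu$. Then $\theta^{3/2}\ge\mu/C$, so
\[
\zeta:=\sqrt\theta\,\mu\ge C^{-1/3}q^{-16/9}.
\]
The cutoffs equal $1$ at $(1,y^\circ)$ and $\Psi$ vanishes there, so
\[
\Gamma(1,y^\circ)=\Big(\zeta-\tfrac12\sqrt\theta\,\inner{Zy^\circ}{y^\circ},\ \ \zeta\,(e_0-e_q/26)\Big).
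\]
For $x\in\R^{q+1}$ put $Wx=(x_0;\ y_0^\circ x_0,x_1,\dots,x_{q-1},y^\circ_qx_q)$, and let $\bar x=(1,y_1^\circ,\dots,y_{q-1}^\circ,1)$. Then $\norm W\le2$, $\norm{\bar x}^2\le4$ and
\[
W^*\Gamma(W\bar x)=\alpha e_0-\beta e_q,\qquad\text{with }\alpha\le3\zeta\text{ and }\beta\ge\zeta/676 .
\]
Monotonicity between $\bar x$ and $0$ gives $\alpha\ge\beta$.

\emph{The chain.} Let $D_2^\circ=0$. Let $D_1^\circ$ be the sum over $0\le j<B$ of the maps $(\beta/\alpha)^jW^*\Gamma W$, the $j$-th acting on the coordinates $jq,\dots,(j+1)q$. Each coordinate lies in at most two blocks, so $m_0$ is an absolute constant. Condition (C2) holds because $\Gamma(0)=0$, $\Gamma'(0)=0$, and the $y$-component of $\Gamma(t,y)$ is a linear combination of $y$ and $Zy$. Let $x^\circ$ equal $\bar x$ on every block. The forces at shared coordinates cancel, so (C1) holds with $\pi=\beta(\beta/\alpha)^{B-1}\ge2028^{-B}\zeta$. Lemma~\ref{lm:resist} completes the proof.
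\end{proof}

\end{document}
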